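# Minimizing Utilized Capacity under Sparse Assignment Restrictions: Tight Ratios for Overload above Two under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study capacity minimization in the multiple knapsack problem with assignment restrictions. Indivisible items must be packed to a target weight, using knapsacks of minimum total capacity. Each item is admissible to at most $d$ knapsacks. An algorithm may load a knapsack to $\gamma$ times its capacity, and it is compared with an optimum that has no overload.

Assuming the Unique Games Conjecture and P ≠ NP, we show that for $2<\gamma<d$ the best performance ratio is exactly
$$d-1+\frac{d-2}{\gamma-2}.$$
The lower bound holds when all items must be packed. The matching LP rounding algorithm works for every target.

We also give two lower bounds for smaller overloads, assuming that NP has no quasi-polynomial time algorithms. With $n$ items, $\gamma=2$ and $d=4$, the ratio $(1-\epsilon)\ln n$ is impossible, which matches the known algorithm for packing all items. With $\gamma<2$ and $d=2$, even the ratio $2^{(\log n)^{1-\epsilon}}$ is impossible.

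**Keywords:** multiple knapsack, assignment restrictions, bicriteria approximation, hardness of approximation.

## 1 Introduction

We consider the *capacity minimization problem* (CM) of Dawande, Kalagnanam, Keskinocak, Ravi and Salman [DKKRS98]. There are $n$ items with weights $w_j>0$ and $m$ knapsacks with capacities $c_i>0$. Item $j$ is *admissible* to a set $A_j$ of knapsacks, each of capacity at least $w_j$. Given a target $T>0$, we seek an assignment such that:

(1) each item is either left out or placed whole in one admissible knapsack;

(2) the assigned weight is at least $T$;

(3) the load of each knapsack $i$ is at most $c_i$.

The objective is to minimize the *utilized capacity*, which is the total capacity of the nonempty knapsacks.

The problem comes from matching orders to steel inventory, where an order may suit only a few production units. It is shown in [DKKRS98, Theorem 12] that an algorithm which meets the target cannot beat a logarithmic ratio. That paper also proves NP-hardness for sparse restrictions. However, its logarithmic bound needs items with many admissible knapsacks. We ask how far this lower bound can be improved, and what the true ratio is, when every $A_j$ is small.

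Some relaxation is necessary, since deciding whether all items fit is already NP-hard [DKKRS98, Theorem 1]. The algorithms of [DKKRS98] relax condition (2). We keep (2), as their Theorem 12 does, and allow loads up to $\gamma c_i$ in (3). We write $d$ for the maximum size of a set $A_j$.

When all items must be packed, this is a case of the machine activation problem of Khuller, Li and Saha [KLS10], who obtain ratio $1+\ln n$ with $\gamma=2$. It is also a version of hypergraph vertex cover with hard capacities [CN06], [GKPS08]. For splittable items and an integer overload $2\le k\le d$, Kao, Tu and Lee [KTL16] obtain ratio $(d-1)k/(k-1)$. Rounding their solution as in [LST90] gives $\gamma=k+1$ and ratio $d-1+(d-1)/(\gamma-2)$ for indivisible items.

On the negative side, packing all items with $\gamma<3/2$ is NP-hard even for $d=2$ [EKS14]. For bounded $d$ and $\gamma\ge 2$, the best earlier lower bound we know is the factor $d-\epsilon$ inherited from hypergraph vertex cover under the Unique Games Conjecture [KR08]. It does not depend on $\gamma$.

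Sections 1.1 and 1.2 give definitions and a summary. Section 2 contains the lower bounds and Section 3 the matching algorithm. Section 4 lists what remains open. The proofs are in the Appendix.

### 1.1 Preliminaries

An instance has *degree* $d$ if $|A_j|\le d$ for all $j$. It is *complete* if $T=\sum_j w_j$. All data are rational, and $d\ge2$ and $\gamma\ge1$ are fixed.

A *$\gamma$-assignment* satisfies (1) and has loads at most $\gamma c_i$. Let $OPT$ be the least utilized capacity subject to (1), (2) and (3). An algorithm has *ratio $\beta$ at overload $\gamma$* if, on every feasible instance, it returns in polynomial time a $\gamma$-assignment of weight at least $T$ and utilized capacity at most $\beta\cdot OPT$. Utilized capacity always refers to the original $c_i$. Define
$$\beta(d,\gamma)=\begin{cases}d-1+\dfrac{d-2}{\gamma-2}&\text{if }2<\gamma<d,\\[2mm] d&\text{if }\gamma\ge d.\end{cases}$$

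We abbreviate the Unique Games Conjecture as UGC. A recent preprint announces a proof of it [OAI26]. We keep it as an explicit hypothesis.

### 1.2 Summary of Results

Our main result is that, assuming UGC and P ≠ NP, the best ratio at every overload $\gamma>2$ is $\beta(d,\gamma)$. For example, with three admissible knapsacks per item it is 3 at overload 3, 4 at overload 2.5, and 12 at overload 2.1.

In the following table, all lower bounds hold on complete instances.

| Overload and degree | Achievable ratio | Impossible ratio | Assumption |
|---|---|---|---|
| $\gamma\ge d$ | $d$ (Thm. 7) | $d-\epsilon$ [KR08] | UGC, P ≠ NP |
| $2<\gamma<d$ | $\beta(d,\gamma)$ (Thm. 7) | $\beta(d,\gamma)-\epsilon$ (Thm. 2) | UGC, P ≠ NP |
| $\gamma=2$, $d=3$ | $1+\ln n$ if complete [KLS10] | any constant (Thm. 2) | UGC, P ≠ NP |
| $\gamma=2$, $d\ge4$ | $1+\ln n$ if complete [KLS10] | $(1-\epsilon)\ln n$ (Thm. 3) | NP ⊄ DTIME$(n^{O(\log\log n)})$ |
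| $\gamma<2$, $d\ge2$ | | $2^{(\log n)^{1-\epsilon}}$ (Thm. 4) | NP ⊄ DTIME$(2^{\mathrm{polylog}\,n})$ |

Under their assumptions, the last two rows show that both parameters of the algorithm of [KLS10] are essentially optimal, even at bounded degree.

## 2 Complexity

Our reductions build complete instances with two kinds of knapsacks, *inner knapsacks* and *terminals*. Each terminal has a positive *cost*, and its capacity is $K$ times this cost. We take $K$ so large that any one terminal can hold all items, and the inner capacities sum to at most $\epsilon$ times the smallest terminal capacity.

If an assignment uses terminals of total cost $\omega>0$, its utilized capacity lies between $K\omega$ and $(1+\epsilon)K\omega$. It therefore suffices to prove gaps in terminal cost.

### 2.1 A Displacement Gadget

A *gadget* consists of items, inner knapsacks and *ports*. A port belongs to one item and counts toward its degree. Attaching the port to a terminal makes the item admissible to that terminal. We write $[Q]=\{1,\dots,Q\}$.

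**Lemma 1** *Let $d\ge3$ and $\gamma\ge2$, and let the integers $1\le s<Q$ satisfy*
$$(\gamma-2)Q<\big((\gamma-1)(d-1)-1\big)s-1.\tag{$*$}$$
*In time $Q^{O(\log Q)}$ one can build a gadget of degree $d$, with an $s$-element set $Z_\sigma\subseteq[Q]$ for each port $\sigma$, such that:*

*(a) For each $a\in[Q]$, all items can be placed without overload, using inner knapsacks and only those ports with $a\in Z_\sigma$.*

*(b) Every $\gamma$-assignment of all items uses a port.*

The gadget is a tree. Each knapsack has its own small items, of total weight just over $\gamma-1$ times its capacity. It may also receive one large item that fills it. Each small item is in turn the large item of $d-1$ smaller knapsacks. Trees whose items are small at one end and large at the other also underlie the configuration LP gaps of Verschae and Wiese [VW14].

The following calculation explains the ratio. Suppose a knapsack receives its large item with probability $\theta$. Without overload, all its small items must then leave. In the remaining case it can keep a fraction $1/(\gamma-1)$ of them. So each knapsack on the next level receives its large item with probability
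$$\frac1{d-1}\Big(1-\frac{1-\theta}{\gamma-1}\Big).$$
For $2<\gamma<d$, iterating this map leads to the fixed point $1/\beta(d,\gamma)$. Even with overload $\gamma$, however, every large item displaces a small one, so some chain of displacements reaches a port.

### 2.2 Overload at Least Two

**Theorem 2** *Assume UGC and P ≠ NP, and consider complete instances of degree $d\ge3$. For $2<\gamma<d$ and $\epsilon>0$, no algorithm has ratio $\beta(d,\gamma)-\epsilon$ at overload $\gamma$. No algorithm has constant ratio at overload 2.*

The proof attaches copies of the gadget to biased long codes. Its use of the theorems of Russo and Friedgut follows [DS05] and [KR08]. The idea of turning local distributions into hardness for monotone constraints is developed in [KMTV11].

For $s=1$ the gadget simulates a covering constraint on $Q$ terminals exactly. This gives bounds that do not need UGC. Chuzhoy and Naor [CN06] used hard capacities for such a simulation in the setting without overload.

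**Theorem 3** *Consider complete instances of degree $d\ge4$, and let $\epsilon>0$.*

*(a) For $\gamma>2$, no algorithm has ratio $d-3+\frac{d-3}{\gamma-2}-\epsilon$ at overload $\gamma$, unless P = NP.*

*(b) No algorithm has ratio $(1-\epsilon)\ln n$ at overload 2, unless NP ⊆ DTIME$(n^{O(\log\log n)})$.*

### 2.3 Overload below Two

At degree 2, Theorem 7 gives ratio 2 at overload 2. With any smaller overload, the lower bound exceeds every power of $\log n$.

**Theorem 4** *Let $\gamma<2$ and $0<\epsilon<1$. On complete instances of degree 2, no algorithm has ratio $2^{(\log n)^{1-\epsilon}}$ at overload $\gamma$, unless NP ⊆ DTIME$(2^{\mathrm{polylog}\,n})$.*

The reduction is from Label Cover. It uses low-degree polynomials in place of long codes to keep the instance small.

## 3 LP Rounding: A Matching Algorithm

Let $\gamma>2$, or $\gamma=d=2$. We may assume $\gamma\le d$, since $\beta(d,\gamma)$ is constant beyond that point. Put $\beta=\beta(d,\gamma)$, $\theta=1/\beta$ and $\kappa=1-(d-1)\theta$. Then
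$$\theta\le 1/d,\qquad \theta\le\kappa,\qquad \kappa(\gamma-1)=1-\theta.\tag{$**$}$$

We guess a largest knapsack $i_0$ of an optimal solution and delete all knapsacks of larger capacity. Write $x(j)=\sum_{i\in A_j}x_{ij}$. For the correct guess, the following LP has value at most $OPT$:
$$\begin{aligned}\min\ &\sum_i c_iy_i\\ \text{s.t. }&\sum_j w_jx_{ij}\le c_iy_i\quad\text{for all }i,\\ &x(j)\le1\quad\text{for all }j,\qquad \sum_jw_jx(j)\ge T,\\ &0\le x_{ij}\le y_i,\qquad 0\le y_i\le1,\qquad y_{i_0}=1.\end{aligned}$$

Call an edge $(i,j)$ *full* if $x_{ij}=y_i>0$, and *partial* if $0<x_{ij}<y_i$. Call item $j$ *slack* if $x(j)<1$. The perturbations in Lemmas 7 and 9 of [DKKRS98] give the following structure.

**Lemma 5** *In polynomial time one can find an optimal LP solution whose partial edges form a forest with at most one slack item in each tree.*

Root each tree at its slack item if it has one, and otherwise at any item. Isolated knapsacks have no parent or children. Let $F_i$ be the total weight of the items that have a full edge to $i$.

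**Procedure Pack$(S)$**, for a set $S$ of knapsacks:

(1) Let every knapsack in $S$ *serve* the items to which it has a full edge.

(2) Process the knapsacks from the leaves upward. Let $U_i$ be $F_i$ plus the weight of the unserved children of $i$. If $i\in S$ and its parent $p$ satisfies $U_i+w_p\le\gamma c_i$, let $i$ serve $p$.

(3) Assign each served item to one knapsack that serves it. Assign each unserved item to its parent, if it has one.

**Lemma 6** *Let $S$ be a random set with $\Pr[i\in S]=\min(1,y_i/\theta)$ for all $i$, with arbitrary correlations. With probability 1, Pack$(S)$ gives a $\gamma$-assignment that uses only knapsacks in $S$. Its expected weight is at least $T$.*

Since correlations do not matter, we can control the utilized capacity by systematic sampling.

**Algorithm Forest Rounding:**

(1) For each guess $i_0$ whose LP is feasible, compute the solution of Lemma 5 and perform Steps 2 and 3.

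(2) Sort the knapsacks with $y_i<\theta$ by non-increasing capacity. Give them consecutive half-open intervals of lengths $y_i/\theta$, starting at 0.

(3) For $\tau\in[0,1)$, let $S_\tau$ consist of the knapsacks with $y_i\ge\theta$ and those whose interval meets $\tau+\mathbb Z$. Run Pack on each of the at most $m+1$ distinct sets $S_\tau$.

(4) Among the resulting assignments of weight at least $T$, return one of least utilized capacity.

**Theorem 7** *Let $\gamma>2$, or $\gamma=d=2$. On instances of degree $d$ with any target $T$, Forest Rounding has ratio $\beta(d,\gamma)$ at overload $\gamma$.*

## 4 Conclusions

Assuming UGC and P ≠ NP, we have determined the best ratio for capacity minimization at every fixed degree and every overload above 2.

Two questions remain at overload exactly 2. For degree 3, our bounds leave a gap between super-constant and logarithmic. For degree at least 4, we have matched the upper bound only on complete instances. Our gadgets also use capacities of several scales, so the trade-off for equal capacities may be different.

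## 5 Appendix

### Proof of Lemma 1

For integers $z$, define
$$\varphi(z)=Q-1-\big\lfloor(\gamma-1)(Q-(d-1)z)\big\rfloor .$$
Put $s_0=s$ and $s_{t+1}=\varphi(s_t)$. Stop at the first index $h$ with $(d-1)s_h\ge Q$.

Condition $(*)$ is equivalent to $(\gamma-1)(Q-(d-1)s)<Q-s-1$, so $\varphi(s)\ge s+1$. Since $(\gamma-1)(d-1)\ge2$, we also have $\varphi(z+1)\ge\varphi(z)+2$. Hence $s_{t+1}-s_t\ge2^t$ for $t<h$. All of $s_0,\dots,s_h$ are less than $Q$, so $h\le\log_2Q$.

We define items and their *exits* recursively. Each call creates a new object.

- **Item$(t,Y,w)$**, where $Y\subseteq[Q]$ and $|Y|\le(d-1)s_t$, is an item of weight $w$. Cover $Y$ by $d-1$ subsets of $[Q]$ of size $s_t$. For each such subset $Z$, make the item admissible to Exit$(t,Z,w)$.

- **Exit$(0,Z,w)$** is a port with set $Z$.

- **Exit$(t+1,Z,w)$** is an inner knapsack of capacity $w$. Put $k=Q-(d-1)s_t\ge1$. There are $g=\lfloor(\gamma-1)k\rfloor+1>k$ labels outside $Z$. Arrange them on a cycle. For each of the $g$ arcs $I$ of $k$ consecutive labels, create Item$(t,[Q]\setminus I,w/k)$. These $g$ items are also admissible to this knapsack, which we call their *home*.

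The gadget is generated by Item$(h,[Q],1)$, which has no home. It has degree at most $d$ and size $(dQ)^{O(\log Q)}$. Every item fits in each of its admissible inner knapsacks.

For (a), send each item with $a\in Y$ to an exit with $a\in Z$, and leave every other item at home. Consider an inner knapsack with set $Z$ and capacity $w$. If $a\in Z$, all its home items leave, and it receives at most its parent item, of weight $w$. If $a\notin Z$, it does not receive its parent item. Exactly $k$ arcs contain $a$, so it keeps $k$ items of weight $w/k$. In both cases its load is at most $w$.

For (b), the root item must take an exit. An inner knapsack that receives its parent item cannot keep all its home items, because $w+gw/k>\gamma w$. So one of them takes an exit on the next level. Repeating this argument, we reach a port. □

### Proof of Theorem 2

We use the following known results.

*Unique games.* An instance is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. Assuming UGC, for every $\zeta>0$ there is an $R$ such that the following cases are NP-hard to distinguish, even if all nodes of $V$ have the same degree [KR08, Section 3].

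- YES: some labeling satisfies all edges incident to a set $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$.
- NO: every labeling satisfies at most a fraction $\zeta$ of the edges.

*Influences.* Let $\mu_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p$. For a downward closed family $D$, let $I_p(D)$ be the expected number of elements whose addition or removal changes membership in $D$. Russo's formula states that $\frac{d}{dp}\mu_p(D)=-I_p(D)$.

Friedgut's theorem [Fri98], in the biased form used in [DS05] and [KR08], states the following. Given $0<p_0<p_1<1$ and $B,\eta>0$, there is a $t$, independent of $R$, with this property. If $p\in[p_0,p_1]$ and $I_p(D)\le B$, then $\mu_p(D\triangle D')\le\eta$ for some family $D'$ that depends on at most $t$ coordinates.

**Parameters.** For $2<\gamma<d$, condition $(*)$ reads $Q<\beta(d,\gamma)s-1/(\gamma-2)$. So $Q/s$ can be made arbitrarily close to $\beta(d,\gamma)$. For $\gamma=2$, the condition holds with $s=2$ and any $Q$. It therefore suffices to fix $s,Q$ satisfying $(*)$ and rule out every ratio below $Q/s$.

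Let $P$ be the number of ports of the gadget. Put $p_0=s/Q$ and $p_1=p_0+\epsilon<1$, for a small rational $\epsilon>0$. Choose $k$ with $(1-\epsilon/4)^k<1/(2P)$, and put $\eta=\min\{\epsilon/4,1/(2kP)\}$. Take $t\ge1$ from Friedgut's theorem with $B=4/\epsilon^2$. Finally choose $\zeta<\epsilon/(4kt^2)$.

**Construction.** For $v\in V$ and $X\subseteq[R]$, create a terminal $(v,X)$ of cost $\mu_{p_1}(X)/|V|$. The costs sum to 1. Create one copy of the gadget for each choice of

- a node $u\in U$ and a map $a:[R]\to[Q]$, and
- for every port $\sigma$, an edge $e_\sigma=(u,v_\sigma)$ and a set $X_\sigma\supseteq\pi_{e_\sigma}(a^{-1}(Z_\sigma))$.

In this copy, attach $\sigma$ to $(v_\sigma,X_\sigma)$. The construction is polynomial because $P,Q,R$ are constants.

**Claim 1:** In the YES case, all items can be packed without overload at terminal cost at most $p_1+\zeta$.

*Proof of Claim 1:* Select the terminals $(v,X)$ with $v\notin V'$ or $\ell(v)\in X$. Their cost is at most $p_1+\zeta$. In each copy, apply Lemma 1(a) with the label $a(\ell(u))$. If port $\sigma$ is used, then $\ell(u)\in a^{-1}(Z_\sigma)$. Hence either $v_\sigma\notin V'$ or $\ell(v_\sigma)=\pi_{e_\sigma}(\ell(u))\in X_\sigma$. So only selected terminals are used.

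**Claim 2:** In the NO case, every $\gamma$-assignment of all items has terminal cost greater than $1-\epsilon$.

*Proof of Claim 2:* Suppose the unused terminals have cost at least $\epsilon$. Let $D_v$ be the downward closure of $\{X:(v,X)\text{ is unused}\}$. Then $\mu_{p_1}(D_v)\ge\epsilon/2$ for at least a fraction $\epsilon/2$ of the nodes $v$.

By Russo's formula and the mean value theorem, some $p\in[p_0,p_1]$ has $\mathbb E_vI_p(D_v)\le1/\epsilon$. Call $v$ *good* if $\mu_p(D_v)\ge\epsilon/2$ and $I_p(D_v)\le4/\epsilon^2$. Since $\mu_p(D_v)\ge\mu_{p_1}(D_v)$, Markov's inequality shows that at least a fraction $\epsilon/4$ of $V$ is good.

For good $v$, take $D'_v$ from Friedgut's theorem. It depends on a set $J_v$ of at most $t$ coordinates, which we may take to be nonempty. For an edge $e=(u,v)$ with $v$ good, put $J_e=\pi_e^{-1}(J_v)$.

We first show that some $u$ has $k$ such edges with pairwise disjoint sets $J_e$. If not, take a maximal disjoint collection at each $u$. Its union $L_u$ has at most $kt$ elements and meets every $J_e$ at $u$. Choose labels uniformly from the sets $L_u$ and $J_v$, and arbitrarily where these are empty or undefined. The expected fraction of satisfied edges is at least $\epsilon/(4kt^2)>\zeta$, which is impossible.

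Fix such edges $e_i=(u,v_i)$, $i=1,\dots,k$. For $W\sim\mu_p$, the events $\pi_{e_i}(W)\in D'_{v_i}$ are independent, and each has probability at least $\epsilon/4$. Therefore
$$\Pr\big[\pi_{e_i}(W)\notin D_{v_i}\text{ for all }i\big]\le(1-\epsilon/4)^k+k\eta<1/P.$$
This event is upward closed in $W$, so the same bound holds for $W\sim\mu_{p_0}$.

Now choose $a:[R]\to[Q]$ uniformly. Each set $a^{-1}(Z_\sigma)$ has distribution $\mu_{p_0}$. By the union bound, there is an $a$ such that every port $\sigma$ has an index $i$ with $\pi_{e_i}(a^{-1}(Z_\sigma))\in D_{v_i}$. This set is contained in some $X_\sigma$ for which $(v_i,X_\sigma)$ is unused. These choices describe a copy of the gadget in which every port is attached to an unused terminal. This contradicts Lemma 1(b).

The two claims give the gap $(1-\epsilon)/(p_1+\zeta)$, which tends to $Q/s$ as $\epsilon\to0$. □

### Proof of Theorem 3

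Consider a set cover instance in which each element lies in at least one and at most $Q$ sets. Suppose $(*)$ holds with $s=1$. Create a terminal of cost 1 for every set and a gadget for every element. List the sets containing the element as $S_1,\dots,S_Q$, with repetitions if needed. Attach each port with $Z_\sigma=\{a\}$ to $S_a$.

By Lemma 1(a), the terminals of any cover suffice to pack all items without overload. By Lemma 1(b), the terminals used by any $\gamma$-assignment of all items form a cover. So the reduction preserves the ratio, up to a factor arbitrarily close to 1.

(a) With $s=1$, condition $(*)$ reads $Q<d-1+(d-3)/(\gamma-2)$. The largest such integer satisfies $Q\ge3$ and $Q-1\ge d-3+(d-3)/(\gamma-2)$. For $Q\ge3$, set cover with every element in $Q$ sets is NP-hard to approximate within $Q-1-\epsilon$ [DGKR05].

(b) With $\gamma=2$, $d\ge4$ and $s=1$, condition $(*)$ holds for every $Q$. Feige [Fei98] shows that set cover on $n_0$ elements has no $(1-\epsilon')\ln n_0$ approximation for any $\epsilon'>0$, unless NP ⊆ DTIME$(n^{O(\log\log n)})$.

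In his construction a set is indexed by a prover, a question and an answer. An element determines the question to each of the constantly many provers, and answers have $O(\log\log n_0)$ bits. Thus each element lies in at most $Q=(\log n_0)^{O(1)}$ sets. Our instance has $n=n_0\,2^{O((\log\log n_0)^2)}$ items, so $\ln n=(1+o(1))\ln n_0$, and the bound carries over. □

### Proof of Theorem 4

We use the standard Label Cover instances obtained by parallel repetition [Raz98], [Fei98]. There is a constant $0<b\le1$ with the following property. From a 3SAT formula of size $n_0$ and an integer $t$, one can build in time $n_0^{O(t)}$ a biregular graph $(U,V,E)$ with maps $\pi_e:\Sigma_U\to\Sigma_V$, where $|\Sigma_U|=7^t$ and $|\Sigma_V|=2^t$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $2^{-bt}$ of them.

**Construction.** Fix an integer $k\ge2$ with $\gamma\le2-2/k$. Let $t$ be large and put $q=2^{\lfloor bt/(2k)\rfloor}$. Identify $\Sigma_V$ with the field of order $2^t$, and fix a subset $H$ of density $1/q$.

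Create a terminal $(v,f)$ for each $v\in V$ and each polynomial $f$ of degree less than $2k$ over this field. The terminals have equal costs, which sum to 1. Note that the values of a random $f$ at any $2k$ distinct points are independent and uniform.

For each $u\in U$, build a tree with root $(u,\Sigma_U)$ by the following rules.

1. At a node $(u,Z)$ with $|Z|\ge k$, split $Z$ into $k$ parts as evenly as possible. The node has a child $(u,Z\setminus Z')$ for each part $Z'$.
2. A node $(u,Z)$ with $1\le|Z|<k$ has a child $(v,\pi_e(Z))$ for each edge $e=(u,v)$.
3. The children of a node $(v,Y)$ are the terminals $(v,f)$ with $f(Y)\subseteq H$.

Only the terminals are shared between branches. Every other node is an inner knapsack, and every tree edge is an item admissible to its two ends. Each root also has a parent item of weight 1, admissible only to the root.

Choose capacities and weights from the top down. An inner knapsack of capacity $c$ has a parent item of weight $(1-1/k)c$, and its child items have equal weights that sum to $c$.

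Rule 1 removes at least a fraction $1/(2k)$ of $Z$. Hence the depth is $O(t)$, and the instance has size $n_0^{O(t)}$.

**Claim 1:** If a labeling $\ell$ satisfies all edges, then all items can be packed without overload at terminal cost at most $1/q$.

*Proof of Claim 1:* Call $(u,Z)$ *true* if $\ell(u)\in Z$, call $(v,Y)$ true if $\ell(v)\in Y$, and call $(v,f)$ true if $f(\ell(v))\in H$. The true terminals have cost $1/q$. The roots are true, and at most a fraction $1/k$ of the children of a true node are false.

Proceed from the top down. A knapsack that holds its parent item sends down the items that lead to true children. It keeps weight at most $c/k$ besides its parent item, so its load is at most $c$. Every other inner knapsack keeps all its child items and has load $c$.

**Claim 2:** If some $\gamma$-assignment of all items has terminal cost at most $1/(4k^2)$, then some labeling satisfies at least a fraction $1/(4k^4q^k)$ of the edges.

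*Proof of Claim 2:* Call an inner knapsack *occupied* if it holds its parent item. It then has room for at most $(\gamma-1+1/k)c\le(1-1/k)c$ more weight. So it sends down at least a fraction $1/k$ of its child items. In particular, each $u$ has an occupied node $(u,Z_u)$ with $|Z_u|<k$.

Let $G_v=\{f:(v,f)\text{ is used}\}$. Call $v$ *light* if $\Pr[f\in G_v]\le1/(2k)$. At most a fraction $1/(2k)$ of the nodes of $V$ are not light. Call a set $Y$ with $1\le|Y|<k$ *dense for $v$* if
$$\Pr[f\in G_v\mid f(Y)\subseteq H]\ge1/k.$$
If a node $(v,Y)$ is occupied, then $Y$ is dense for $v$. By biregularity, for at least a fraction $1/(2k)$ of the edges $e=(u,v)$, the node $v$ is light and $\pi_e(Z_u)$ is dense for $v$.

Fix a light $v$ and pairwise disjoint dense sets $Y_1,\dots,Y_r$. The events $E_i=\{f(Y_i)\subseteq H\}$ are pairwise independent and have probabilities $p_i\in[q^{-k},1)$. So the functions $(1_{E_i}-p_i)/\sqrt{p_i(1-p_i)}$ are orthonormal. Each has inner product at least $\sqrt{p_i}/(2k)$ with $1_{G_v}$. Bessel's inequality gives
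$$\frac{r\,q^{-k}}{4k^2}\le\Pr[f\in G_v]\le\frac1{2k},$$
so $r\le2kq^k$.

The union $J_v$ of a maximal disjoint collection of dense sets therefore has at most $2k^2q^k$ elements, and it meets every dense set. Choose labels uniformly from $Z_u$ and $J_v$, and arbitrarily where $J_v$ is empty or undefined. Each edge counted above is satisfied with probability at least $1/(2k^3q^k)$. This proves the claim.

For large $t$ we have $1/(4k^4q^k)>2^{-bt}$. So the gap in terminal cost is at least $q/(4k^2)=2^{\Omega(t)}$. Take $t=\lceil(\log n_0)^C\rceil$ for a large constant $C$. Then $\log n=O(t^{1+1/C})$, the gap exceeds $2^{(\log n)^{1-\epsilon}}$, and the reduction runs in quasi-polynomial time. □

### Proof of Lemma 5

Start from any optimal solution and keep $y$ fixed. Suppose the partial edges contain a cycle, or a path between two slack items. Along it, alternately add $\delta$ to and subtract $\delta$ from the quantities $w_jx_{ij}$.

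This preserves every knapsack load, and hence the assigned weight. It also preserves every $x(j)$, except at the two ends of a path. Increase $\delta$ until an edge stops being partial or an item stops being slack. Each step reduces the number of partial edges plus the number of slack items, so polynomially many steps suffice. □

### Proof of Lemma 6

**Claim:** If $x_{ij}>0$ and $i$ is not the parent of $j$, then $i$ serves $j$ with probability at least $\min(1,x_{ij}/\theta)$.

This is immediate for a full edge. For partial edges we use induction from the leaves, and we verify the load bounds along the way.

Fix a knapsack $i$ with parent $p$, and scale so that $c_i=1$. Write $w=w_p\le1$ and $\xi=x_{ip}$. Let $u_j$ be the probability that a child $j$ is unserved, and let $J$ be the set of children with $u_j>0$.

A child $j$ is not slack, so its at most $d-1$ other edges carry total value $1-x_{ij}$. Apply the claim to the largest of them. For $j\in J$ this gives $1-u_j\ge(1-x_{ij})/((d-1)\theta)$, an inequality that is trivial if $x_{ij}=1$. Equivalently,
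$$x_{ij}\ge\kappa+(1-\kappa)u_j\qquad(j\in J).\tag{A}$$

*Case 1: $y_i<\theta$.* Every child has $x_{ij}<\theta\le\kappa$, so $J$ is empty by (A). The capacity constraint gives $F_i\le1$. Thus $U_i+w\le2\le\gamma$ with probability 1. So $i$ serves $p$ whenever $i\in S$, which has probability $y_i/\theta\ge\xi/\theta$. If $i\notin S$, it receives nothing.

*Case 2: $y_i\ge\theta$.* Now $i\in S$ with probability 1. Put $W=F_i+\sum_{j\in J}w_j$, so that $U_i\le W$ with probability 1. Divide the capacity constraint by $y_i\le1$ and use (A). This gives
$$\kappa W+(1-\kappa)\,\mathbb E U_i\ \le\ F_i+\sum_{j\in J}w_jx_{ij}\ \le\ 1-w\xi.\tag{B}$$
By $(**)$ we have $\kappa\gamma=1-\theta+\kappa\ge1$. Hence $U_i\le W\le1/\kappa\le\gamma$. The parent is added only if $U_i+w\le\gamma$, so the load of $i$ is at most $\gamma$.

Let $\rho=\Pr[U_i>\gamma-w]$ be the probability that $i$ does not serve $p$. If $\rho=0$, the claim holds. Otherwise $W\ge\gamma-w$ and $\mathbb EU_i\ge\rho(\gamma-w)$. Substituting into (B), we obtain
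$$w\xi\le(1-\rho)\big[1-\kappa(\gamma-w)\big]+\rho\big[1-(\gamma-w)\big].$$
The second bracket is at most 0. By $(**)$, the first bracket equals $\theta-\kappa(1-w)$, which is at most $\theta w$. Therefore $1-\rho\ge\xi/\theta$, and the claim follows.

A knapsack that is isolated in the forest receives weight at most $F_i\le c_i$, and only if it lies in $S$. Together with the two cases, this shows that Pack$(S)$ is a $\gamma$-assignment within $S$.

Every item that is not a root is assigned. A root $j$ with $x(j)>0$ has an edge with $x_{ij}\ge x(j)/d$. By the claim, it is assigned with probability at least $\min(1,x(j)/(d\theta))\ge x(j)$. So the expected weight is at least $\sum_jw_jx(j)\ge T$. □

### Proof of Theorem 7

For uniform $\tau$, the set $S_\tau$ has the marginals required by Lemma 6. Since the intervals are half-open, each distinct set $S_\tau$ occurs with positive probability. So every candidate is a $\gamma$-assignment, and for each guess with a feasible LP some candidate has weight at least $T$.

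Consider the correct guess $i_0$. For $z\ge0$, let $g(z)$ be the capacity of the knapsack whose interval contains $z$, or 0 if there is none. The function $g$ is non-increasing and at most $c_{i_0}$. For every $\tau$, the sampled knapsacks therefore have total capacity
$$\sum_{k\ge0}g(\tau+k)\le c_{i_0}+\int_0^\infty g(z)\,dz=c_{i_0}+\beta\sum_{i:\,y_i<\theta}c_iy_i.$$

Each knapsack with $y_i\ge\theta$ satisfies $c_i\le\beta c_iy_i$. Since $y_{i_0}=1$ and $\beta\ge2$, the total capacity of $S_\tau$ is at most
$$2c_{i_0}+\beta\sum_{i\ne i_0}c_iy_i\ \le\ \beta\sum_ic_iy_i\ \le\ \beta\cdot OPT.\qquad\square$$
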